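\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sM}{\mathscr{M}}

\title{Value-at-Risk Estimation in a Markov Cost Process:\\ Superpolynomial Lower and Upper Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of samples needed to estimate the Value-at-Risk (VaR) of the discounted cost of a Markov cost process to accuracy $\epsilon$. Thoppe, Prashanth and Bhat gave an $\Omega(\epsilon^{-2})$ lower bound using a two-state chain whose cost diverges as $\epsilon\to0$, and an $\widetilde O(\epsilon^{-2})$ upper bound under a density assumption. First, we show that the same chain, with costs $0$ and $1$, needs superpolynomially many samples. For every VaR level and every discount factor $\gamma\ge1/2$, its sample complexity is
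\[
(1/\epsilon)^{(c_\gamma+o(1))\ln\ln(1/\epsilon)},
\]
and for $\gamma<1/2$ it is infinite. The constant $c_\gamma>0$ is determined by the sparsest expansions of real numbers in base $1/\gamma$. Then we show that, for $\gamma>1/2$, the truncated empirical quantile attains this rate, with the same constant, on every process whose one-step cost laws are comparable to one another. The state space and the cost laws on $[0,1]$ are otherwise arbitrary. The proof rests on a sharp, distribution-free lower bound for the mass that a discounted sum places near its quantiles, which we derive from the van der Waerden permanent inequality.
\end{abstract}

\section{Introduction}
Risk-sensitive reinforcement learning judges a policy by the distribution of its discounted cost $D=\sum_{t\ge0}\gamma^tX_t$, where $X_t$ is the cost at time $t$. A standard summary of this distribution is the Value-at-Risk (VaR) at level $\alpha\in(0,1)$,
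\[
v_\alpha=\inf\{z:\bP(D\le z)\ge\alpha\}.
\]
Once the policy is fixed, the costs come from a Markov Cost Process (MCP), and evaluating the policy means estimating $v_\alpha$ from observed transitions.

Thoppe, Prashanth and Bhat \cite{tpb} studied this problem for several risk measures. For the variance, the Conditional Value-at-Risk (CVaR) and other Lipschitz risk measures, they showed that $\widetilde O(\epsilon^{-2})$ transitions suffice whenever the costs are bounded. Their $\widetilde O(\epsilon^{-2})$ bound for VaR also needs their assumption (A1), which says that the truncated discounted cost has a density bounded below near its VaR. This assumption fails for every finite chain with deterministic costs, including the two-state chain behind their $\Omega(\epsilon^{-2})$ lower bound.

One might hope that (A1) is dispensable when $\gamma$ is large, because $D$ then averages many random costs. We show that it is not, and we determine the rate that holds in its absence. Table~\ref{tab:summary} lists the bounds. Our contributions are the following.

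\begin{table}[t]
\centering
\caption{Sample complexity of VaR estimation as $\epsilon\to0$, with $\alpha$, $\gamma$ and the confidence fixed. The class $\sB$ consists of the two-state chains of \cite{tpb} with costs $0$ and $1$. The class $\sM_\Lambda\supset\sB$ consists of the MCPs with comparable one-step cost laws. The constant $c_\gamma$ is defined in \eqref{eq:kappa}.}
\label{tab:summary}
\medskip
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c|c}
\hline
\textbf{Bound type}&\textbf{Instances}&\textbf{Sample complexity}&\textbf{Reference}\\\hline
Lower&diverging or Gaussian costs&$\Omega(\epsilon^{-2})$&\cite{tpb}\\\hline
Upper&bounded costs and (A1)&$\widetilde O(\epsilon^{-2})$&\cite{tpb}\\\hline
Lower&$\sB$, $\gamma\ge1/2$&$(1/\epsilon)^{(c_\gamma-o(1))\ln\ln(1/\epsilon)}$&Theorem~\ref{thm:lower}\\\hline
Lower&$\sB$, $\gamma<1/2$&$\infty$&Proposition~\ref{prop:infinite}\\\hline
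Upper&$\sB$, $\gamma\ge1/2$, or $\sM_\Lambda$, $\gamma>1/2$&$(1/\epsilon)^{(c_\gamma+o(1))\ln\ln(1/\epsilon)}$&Theorem~\ref{thm:upper}\\\hline
Upper&$\sM_\Lambda$, $\gamma=1/2$&$(1/\epsilon)^{(2c_\gamma+o(1))\ln\ln(1/\epsilon)}$&Theorem~\ref{thm:upper}\\\hline
\end{tabular}
\end{table}

\begin{enumerate}
\item \textbf{Lower bound}: On the two-state chain with costs $0$ and $1$, no algorithm estimates VaR with polynomially many samples, whatever the discount factor and the level. The chain has one unknown parameter and mixes in one step. On these same instances, CVaR takes only $\widetilde O(\epsilon^{-2})$ samples.

\item \textbf{Upper bound}: For $\gamma>1/2$, the estimator of \cite{tpb} matches the lower bound, including the leading constant in the exponent, on a nonparametric class. This class contains all i.i.d.\ cost sequences in $[0,1]$, as well as Markov-modulated costs on arbitrary state spaces. It imposes no density and no minimum probability on the costs.

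\item \textbf{Mass near a quantile}: The upper bound follows from a sharp estimate of how little probability a discounted sum can place near a quantile. The main difficulty is that rare costs may be spread over many orders of magnitude. We use a permanent inequality to combine all these magnitudes into one nearly geometric sequence.

\item \textbf{The constant}: We express $c_\gamma$ through a digit-counting problem. We evaluate it at $\gamma=1/2$ and at the reciprocals of the multinacci numbers, and we find its asymptotics as $\gamma\to1$.
\end{enumerate}

The closest work is \cite{tpb}, from which we take the sampling model, the two-state chain and the estimator. The two-state construction there fixes the chain and varies the cost, which is as large as $2\epsilon e^{1/\epsilon^2}$. We fix the cost and vary the transition probability, so as to move the VaR into an interval that $D$ almost never visits.

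In distributional reinforcement learning, root-$n$ rates up to logarithms are known for the law of $D$ in the $1$-Wasserstein distance \cite{rowland,zhang}, but this distance does not control an individual quantile. Recent root-$n$ rates for quantile representations \cite{cz,clpz} assume that the rewards have densities. It is also well known that a quantile is hard to learn when it can jump across a gap in the support; see \cite{alipour} for a two-state lower bound of this kind. Our main lower bound has a different cause, since for $\gamma\ge1/2$ the support of $D$ in our instances is an interval.

For the two-state chain, the law of $D$ is a biased Bernoulli convolution. The link between the mass of small intervals and digit frequencies in base $1/\gamma$ comes from the literature on these measures, notably Jordan, Shmerkin and Solomyak \cite{jss} and Baker \cite{baker}; see also \cite{hhn} for multinacci bases. Those works fix the digit law and obtain power laws. We need estimates that are uniform over all cost laws, and this uniformity produces the $\ln\ln(1/\epsilon)$ in the exponent.

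Section~\ref{sec:pb} sets up the problem. Sections~\ref{sec:lb} and~\ref{sec:ub} state the lower and upper bounds, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conc} concludes.

\section{Problem Formulation and Preliminaries}\label{sec:pb}

\textbf{Notations}: Throughout, $\alpha,\gamma\in(0,1)$ are fixed, and
\[
H=\frac1{1-\gamma},\qquad L=\frac{\ln(1/\epsilon)}{\ln(1/\gamma)}.
\]
Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $\epsilon\to0$. They may depend on the fixed parameters, but never on the MCP or on the failure probability $\delta$. We write $[k]=\{1,\dots,k\}$, and $\pi(S)=\sum_{t\in S}\gamma^t$ for a set $S$ of positive integers.

\textbf{Setup}: An MCP consists of a Markov chain $(s_t)_{t\ge0}$ with kernel $P$ and initial law $\nu$, together with a cost law $f(s)$ on $[0,1]$ for each state $s$. Given the states, the costs $X_t\sim f(s_t)$ are independent. We put $D=\sum_{t\ge0}\gamma^tX_t$ and $D_T=\sum_{t<T}\gamma^tX_t$.

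As in \cite{metelli,tpb}, an algorithm observes $N$ state--cost pairs. After each observation it either lets the chain move or resets it to a fresh draw from $\nu$. At the end it outputs an estimate $\hat v$. It may be adaptive and randomized. Our lower bounds hold even if it is told $f$, and our upper bounds use only the observed costs.

\begin{definition}[Sample Complexity]
For a class $\sC$ of MCPs, $N(\sC;\epsilon,\delta)$ is the least $N$ for which some algorithm has $\bP(|\hat v-v_\alpha|>\epsilon)\le\delta$ on every member of $\sC$. It is $\infty$ if there is no such $N$.
\end{definition}

\begin{definition}[Two-State Chains]
For $p\in(0,1)$, consider the chain on $\{A,B\}$ with
\[
P=\begin{pmatrix}p&1-p\\p&1-p\end{pmatrix},\qquad\nu=(p,1-p),
\]
and with cost $1$ at $A$ and $0$ at $B$. The class of these MCPs is $\sB$.
\end{definition}

\begin{definition}[Comparable Cost Laws]\label{def:comparable}
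For $\Lambda\ge1$, an MCP belongs to $\sM_\Lambda$ if there is a probability measure $\mu$ on $[0,1]$ such that
\[
\Lambda^{-1}\mu\le\int f(s')\,\rho(ds')\le\Lambda\mu
\]
for $\rho=\nu$ and for $\rho=P(\cdot|s)$ at every state $s$. The measure $\mu$ may depend on the MCP and is unknown to the algorithm.
\end{definition}

\begin{remark}
The class $\sM_1$ contains $\sB$ and every single-state MCP. A chain with $\Lambda^{-1}\nu\le P(\cdot|s)\le\Lambda\nu$ for all $s$ gives a member of $\sM_\Lambda$ under every $f$. In $\sM_\Lambda$, the conditional law of $X_t$ given the earlier costs lies between $\Lambda^{-1}\mu$ and $\Lambda\mu$. This is the only property we use.
\end{remark}

Our rates involve the following quantity, defined for $\gamma\ge1/2$.

\begin{definition}[Digit Weight]\label{def:weight}
Let $W_k$ be the least integer such that, for every $x\in[0,1)$, some $S\subseteq[k]$ with $|S|\le W_k$ satisfies
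\begin{equation}\label{eq:approx}
0\le x-\pi(S)<\gamma^k.
\end{equation}
\end{definition}

The greedy expansion, recalled in Section~\ref{sec:digits}, shows that $W_k\le k$. Taking $x=\gamma^k$ shows that $W_k\ge1$. Expanding the rescaled remainder gives $W_{k+l}\le W_k+W_l$. By Fekete's lemma we may therefore define
\begin{equation}\label{eq:kappa}
\kappa=\kappa(\gamma)=\lim_{k\to\infty}\frac{W_k}k=\inf_k\frac{W_k}k,\qquad c_\gamma=\frac{2\kappa(\gamma)}{\ln(1/\gamma)}.
\end{equation}
In these terms,
\begin{equation}\label{eq:convert}
\exp\big((2\kappa+o(1))L\ln L\big)=(1/\epsilon)^{(c_\gamma+o(1))\ln\ln(1/\epsilon)}.
\end{equation}

\begin{proposition}[Values of the Constant]\label{prop:constant}
We have $\kappa(\gamma)>0$ for every $\gamma\in[1/2,1)$. Moreover:
\begin{enumerate}
\item[(i)] $\kappa(1/2)=1$, so that $c_{1/2}=2/\ln2$;
\item[(ii)] if $\gamma+\gamma^2+\dots+\gamma^r=1$ for an integer $r\ge2$, then $\kappa(\gamma)=1-1/r$;
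\item[(iii)] $c_\gamma\sim2/\ln H$ as $\gamma\to1$.
\end{enumerate}
\end{proposition}
\begin{proof}Given in Section~\ref{sec:pf-constant}.\end{proof}

\textbf{Research Goals}: We seek the first-order asymptotics of $\ln N(\sC;\epsilon,\delta)$ for $\sC=\sB$ and $\sC=\sM_\Lambda$, and the corresponding minimax expected error.

\section{Lower Bounds for VaR Estimation}\label{sec:lb}

\subsection{A Superpolynomial Bound}

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
Let $\gamma\in[1/2,1)$ and $\alpha\in(0,1)$. There are $C,\epsilon_0>0$, depending only on $\gamma$ and $\alpha$, such that for all $\epsilon\in(0,\epsilon_0]$ and $\delta\in(0,1/8]$,
\[
N(\sB;\epsilon,\delta)\ge\ln(1/\delta)\,\exp\big(2\kappa L(\ln L-\ln\ln L)-CL\big).
\]
\end{theorem}
\begin{proof}Given in Section~\ref{sec:pf-lower}.\end{proof}

\begin{remark}
In the hard instances, $p$ lies between constant multiples of $1/L$ and $(\ln L)/L$. Thus the costly state is seen about once in every $O(\ln(1/\epsilon))$ steps. The difficulty is that $p$ has to be learned to superpolynomial precision.
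\end{remark}

\begin{remark}\label{rem:numeric}
The effect can be large at ordinary accuracies. For $\gamma=1/2$, $\alpha=0.95$, $\epsilon=0.015$ and $\delta=0.05$, we check at the end of Section~\ref{sec:pf-lower} that more than $7\times10^{11}$ samples are needed, although $\epsilon^{-2}<4500$. On the other hand, Theorem~\ref{thm:lower} keeps $\gamma$ fixed. It makes no claim about long horizons at moderate accuracy.
\end{remark}

\subsection{Infinite Sample Complexity}
The next result uses the familiar jump of a quantile across a gap. It shows that our upper bounds cannot extend to $\gamma<1/2$, and that a bound on the mixing time cannot replace Definition~\ref{def:comparable}.

\begin{proposition}\label{prop:infinite}
Let $\alpha\in(0,1)$ and $\delta\in(0,1/8]$.
\begin{enumerate}
\item[(i)] If $\gamma<1/2$ and $\epsilon<(1-\gamma H)/2$, then $N(\sB;\epsilon,\delta)=\infty$.
\item[(ii)] For every $\gamma$ there is a class $\sC$ of stationary four-state MCPs, in which every row of $P^2$ equals $\nu$, such that $N(\sC;\epsilon,\delta)=\infty$ for all $\epsilon<1/4$.
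\end{enumerate}
\end{proposition}
\begin{proof}Given in Section~\ref{sec:pf-infinite}.\end{proof}

\section{Upper Bounds for VaR Estimation}\label{sec:ub}
In this section, $\bar\kappa=\kappa(\gamma)$ if $\gamma>1/2$, and $\bar\kappa=2$ if $\gamma=1/2$.

\subsection{Mass near a Quantile}
The following estimate takes the place of assumption (A1).

\begin{theorem}[Mass near a Quantile]\label{thm:mass}
Fix $\gamma\in[1/2,1)$, $\Lambda\ge1$ and $\tau\in(0,1/2]$. Uniformly over all MCPs in $\sM_\Lambda$ and all $x$ with $\bP(D\le x)\ge\tau$ and $\bP(D\ge x)\ge\tau$,
\[
\bP(|D-x|<\epsilon)\ge\exp\big(-(\bar\kappa+o(1))L\ln L\big).
\]
If $\gamma=1/2$ and the costs take at most $d$ values, with $d$ fixed, then $\bar\kappa$ may be replaced by $\kappa(1/2)=1$.
\end{theorem}
\begin{proof}Given in Section~\ref{sec:pf-mass}.\end{proof}

\begin{remark}
With $\Lambda=1$, the theorem applies to the stationary law of the autoregression $Y_{t+1}=\gamma Y_t+X_t$ under every innovation law on $[0,1]$. For $\tau\le1/4$, no constant smaller than $\kappa$ is possible. Indeed, the proof of Theorem~\ref{thm:upper} would otherwise contradict Theorem~\ref{thm:lower} at $\alpha=1/2$.
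\end{remark}

\subsection{The Truncated Estimator}
We use the estimator of \cite[Section 4.1]{tpb}. Let $T$ be the least positive integer with $H\gamma^T\le\epsilon/2$. Reset the chain every $T$ steps to collect $m$ independent copies of $D_T$, and let $\hat v$ be the $\lceil m\alpha\rceil$-th smallest. This takes $N=mT$ observations.

\begin{theorem}[Concentration Bound]\label{thm:upper}
Fix $\gamma\in[1/2,1)$, $\alpha\in(0,1)$ and $\Lambda\ge1$. There is $\eta=\exp(-(\bar\kappa+o(1))L\ln L)$ such that, for every MCP in $\sM_\Lambda$ and every $m$,
\[
\bP(|\hat v-v_\alpha|>\epsilon)\le2\exp(-2m\eta^2).
\]
If $\gamma=1/2$ and the costs take at most $d$ values, with $d$ fixed, then $\bar\kappa$ may be replaced by $1$.
\end{theorem}
\begin{proof}Given in Section~\ref{sec:pf-upper}.\end{proof}

\begin{corollary}[Minimax Rates]\label{cor:main}
Suppose that $\gamma>1/2$ and $\sB\subseteq\sC\subseteq\sM_\Lambda$, or that $\gamma=1/2$ and $\sC=\sB$. Then, for every $\alpha\in(0,1)$ and uniformly in $\delta\in(0,1/8]$,
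\[
N(\sC;\epsilon,\delta)=\ln(1/\delta)\,(1/\epsilon)^{(c_\gamma+o(1))\ln\ln(1/\epsilon)}.
\]
As $N\to\infty$, the minimax expected error over algorithms with $N$ observations is
\[
\inf_{\hat v}\sup_{\sC}\bE|\hat v-v_\alpha|=N^{-(1+o(1))/(c_\gamma\ln\ln N)}.
\]
\end{corollary}
\begin{proof}Given in Section~\ref{sec:pf-upper}.\end{proof}

\begin{remark}
For $\gamma>1/2$, the one-parameter family $\sB$ is therefore as hard as all of $\sM_\Lambda$, to first order in the exponent. To this order, neither adaptive resets nor knowledge of the parametric model improves on fixed truncation. For $\sM_\Lambda$ at the single value $\gamma=1/2$, our exponents have the same order but their constants differ by a factor of two.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Two Lemmas on Expansions}\label{sec:digits}
Let $\gamma\ge1/2$. The greedy map \cite{renyi} is $G(x)=x/\gamma-\mathbf1\{x\ge\gamma\}$ for $x\ge0$. Running it for $k$ steps produces the set $S=\{t\in[k]:G^{t-1}(x)\ge\gamma\}$, which satisfies
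\[
x-\pi(S)=\gamma^kG^k(x).
\]
Since $1/\gamma\le2$, the map $G$ sends $[0,1)$ into itself.

When $\gamma>1/2$ we have $\gamma H>1$, and we fix a number $h$ with
\begin{equation}\label{eq:h}
\max\{1,\gamma(H-1/3)\}<h<\gamma H.
\end{equation}
For $x\ge\gamma$ we have $\gamma H-G(x)=(\gamma H-x)/\gamma$. An orbit that starts in $[0,h]$ therefore falls below $\gamma$ within a bounded number of steps. Hence there is $k_0=k_0(\gamma)$ with
\begin{equation}\label{eq:return}
G^k([0,h])\subseteq[0,1)\quad\text{for all }k\ge k_0.
\end{equation}

The first lemma finds an interval that can be reached only with many nonzero digits.

\begin{lemma}\label{lem:hard}
Let $\gamma\ge1/2$. There is $C_0=C_0(\gamma)$ such that, for every $k\ge1$, some interval $[y,y+\gamma^k]\subset[0,1)$ has the following property. Every set $S$ of positive integers, finite or infinite, with $\pi(S)\in[y,y+\gamma^k]$ satisfies
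\[
|S\cap[k]|\ge\kappa k-C_0.
\]
\end{lemma}
\begin{proof}
For $\gamma=1/2$, take $y=1-2^{1-k}$. If $t\notin S$ then $\pi(S)\le1-2^{-t}$, so $S$ contains every positive $t\le k-2$. Since $\kappa\le1$, we can take $C_0=2$.

Now let $\gamma>1/2$. Choose an integer $C_0\ge k_0$ with $\gamma^{C_0}\le2\gamma/3$. We may assume $k\ge C_0$. Pick $x\in[0,1)$ for which \eqref{eq:approx} requires $W_k$ elements. As $W_k\ge1$, we have $y:=x-\gamma^k\ge0$. Given $S$ with $\pi(S)\in[y,x]$, put
\[
r_j=\gamma^{-j}\big(x-\pi(S\cap[j])\big)\ge0.
\]
Then $r_0=x<h$. Also, if $j\le k-C_0$ and $j+1\notin S$, then
\[
r_j\le\gamma^2H+\gamma^{k-j}\le\gamma(H-1)+2\gamma/3<h.
\]
Let $j$ be the largest index in $\{0,\dots,k-C_0\}$ such that $j=0$ or $j+1\notin S$. Form $S'\subseteq[k]$ by keeping $S\cap[j]$ and filling the positions $j+1,\dots,k$ with the greedy digits of $r_j$. By \eqref{eq:return}, $S'$ satisfies \eqref{eq:approx}, so $|S'|\ge W_k\ge\kappa k$. By the maximality of $j$, at most $C_0$ of the positions $j+1,\dots,k$ are missing from $S$. Hence $|S'|\le|S\cap[k]|+C_0$.
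\end{proof}

The second lemma shows that sparse expansions survive small perturbations of the powers of $\gamma$.

\begin{lemma}\label{lem:robust}
Let $\gamma>1/2$ and $\sigma>0$. There are an integer $K\ge1$ and $\theta\in(0,1)$ with the following property. Let $n$ be a multiple of $K$, and let $\gamma^\ell\le w_\ell\le(1+\theta)\gamma^\ell$ for $\ell\in[n]$. Then, for each $r\in[0,h]$, some $S\subseteq[n]$ satisfies
\[
|S|\le(\kappa+\sigma)n,\qquad0\le r-\sum_{\ell\in S}w_\ell\le h\gamma^n.
\]
\end{lemma}
\begin{proof}
Choose $k$ so large that $W_k+k_0\le(\kappa+\sigma)K$, where $K=k+k_0$. Put $\theta=\gamma^K(h-1)/h$.

Suppose first that $n=K$, and let $x=r/(1+\theta)$. Apply $k_0$ greedy steps to $x$, and then apply Definition~\ref{def:weight} to $G^{k_0}(x)\in[0,1)$. This gives $S\subseteq[K]$ with $|S|\le k_0+W_k$ and $0\le x-\pi(S)<\gamma^K$. Therefore $\sum_{\ell\in S}w_\ell\le(1+\theta)x=r$, and
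\[
r-\sum_{\ell\in S}w_\ell\le r-\pi(S)\le\theta h+\gamma^K=h\gamma^K.
\]
For larger $n$, divide the remainder and the later weights by $\gamma^K$, and repeat.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf-lower}
\begin{proof}
Write $\bP_p$ for the law of the member of $\sB$ with parameter $p$. Let $F_p$ be the distribution function of $D$ under $\bP_p$, and let $v(p)$ be its VaR. The costs are i.i.d.\ Bernoulli$(p)$, so $F_p(z)$ is nonincreasing in $p$. The proof has three steps.

\medskip\noindent\textbf{1. Reduction to testing.}
Both rows of $P$ equal $\nu$. Whatever the resets, the observations are therefore $N$ independent Bernoulli$(p)$ variables. We use the Bretagnolle--Huber inequality \cite[Theorem 14.2]{ls}: for probability measures $Q_0,Q_1$ and any event $E$,
\[
Q_0(E)+Q_1(E^c)\ge\tfrac12e^{-\mathrm{KL}(Q_0\|Q_1)}.
\]
If $v(p_1)-v(p_0)>2\epsilon$, then an $(\epsilon,\delta)$-accurate estimate tests $p_0$ against $p_1$ with both error probabilities at most $\delta$. The divergence per observation is at most $(p_1-p_0)^2/(p_1(1-p_1))$. Hence
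\begin{equation}\label{eq:twopoint}
v(p_1)-v(p_0)>2\epsilon\quad\Longrightarrow\quad N(\sB;\epsilon,\delta)\ge\frac{p_1(1-p_1)}{(p_1-p_0)^2}\ln\frac1{4\delta}.
\end{equation}

\medskip\noindent\textbf{2. An interval of very small mass.}
Let $n$ be the largest integer with $\gamma^n>4\epsilon$, so that $n=L-O(1)$. Put $J=\lceil L/\ln L\rceil$ and $k=n-J$. Take $y$ from Lemma~\ref{lem:hard}, and set
\[
z_0=\gamma^J(y+\gamma^k/2),\qquad z_1=\gamma^J(y+\gamma^k).
\]
Then $\gamma^n/2\le z_0<z_1<\gamma^J$ and $z_1-z_0>2\epsilon$.

If $D\le z_1$, then $X_0=\dots=X_J=0$. If in addition $D>z_0$, then Lemma~\ref{lem:hard} applies to $S=\{t\ge1:X_{J+t}=1\}$. So at least $\kappa k-C_0$ of the costs $X_{J+1},\dots,X_{J+k}$ equal $1$.

Let $a=\ln(1/\alpha)$, and take $\epsilon$ so small that $2a/J\le1/2$ and $\kappa k>C_0$. A union bound over the $2^k$ patterns gives
\begin{equation}\label{eq:thin}
F_p(z_1)-F_p(z_0)\le\beta:=2^k(2a/J)^{\kappa k-C_0}\qquad\text{for all }p\le2a/J.
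\end{equation}
Since $J\ln J=O(L)$ and $\ln J=\ln L-\ln\ln L+O(1)$,
\begin{equation}\label{eq:beta}
\ln(1/\beta)=\kappa L(\ln L-\ln\ln L)+O(L).
\end{equation}

\medskip\noindent\textbf{3. Moving the VaR across the interval.}
Fix a positive integer $C_1$ with $H\gamma^{C_1}\le1/2$. If the first $n+C_1$ costs vanish, then $D\le\gamma^n/2\le z_0$. Hence
\[
1-(n+C_1)p\le F_p(z_0)\le(1-p)^J\le e^{-pJ}.
\]
The number $p_*=\sup\{p:F_p(z_0)\ge\alpha\}$ therefore satisfies
\[
\frac{1-\alpha}{n+C_1}\le p_*\le\frac aJ.
\]
Put $\Delta=\beta/\alpha$, $p_0=p_*-\Delta$ and $p_1=p_*+2\Delta$. By \eqref{eq:beta}, for small $\epsilon$ we have $0<p_0<p_1\le2a/J$. Since $F_{p_0}(z_0)\ge\alpha$, we get $v(p_0)\le z_0$.

Next let $p=p_*+\Delta$. Then $F_p(z_0)<\alpha$, and so $F_p(z_1)<\alpha+\beta=\alpha(1+\Delta)$ by \eqref{eq:thin}. Because $z_1<1$, conditioning on $X_0$ gives $F_q(z_1)=(1-q)F_q(z_1/\gamma)$ for every $q$. Monotonicity in $q$ now yields
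\[
F_{p_1}(z_1)\le\frac{1-p-\Delta}{1-p}\,F_p(z_1)\le(1-\Delta)(1+\Delta)\alpha<\alpha.
\]
Thus $v(p_1)\ge z_1$, and \eqref{eq:twopoint} applies. We have $p_1-p_0=3\beta/\alpha$ and $p_1(1-p_1)=\Omega(1/L)$. Also, $\ln\frac1{4\delta}\ge\frac13\ln\frac1\delta$ for $\delta\le1/8$. Substituting \eqref{eq:beta} proves the theorem.
\end{proof}

To verify Remark~\ref{rem:numeric}, let $\gamma=1/2$, $\alpha=0.95$, $p_1=0.05$, $\Delta=p_1^5$ and $p_0=p_1-\Delta$. For $z<1$ we have $F_{p_1}(z)=0.95\,F_{p_1}(2z)<0.95$, so $v(p_1)\ge1$. If $X_0=0$ and one of $X_1,\dots,X_5$ vanishes, then $D\le31/32$. Hence
\[
F_{p_0}(31/32)\ge(0.95+\Delta)(1-\Delta)\ge0.95,
\]
and $v(p_0)\le31/32$. Now \eqref{eq:twopoint} gives $N(\sB;0.015,0.05)\ge0.95\cdot20^9\ln5>7\times10^{11}$.

\subsection{Proof of Proposition~\ref{prop:infinite}}\label{sec:pf-infinite}
\begin{proof}
(i) We have $D\le\gamma H<1$ if $X_0=0$, and $D\ge1$ otherwise. So $v(p_0)\le\gamma H$ for $p_0=1-\alpha$, whereas $v(p_1)\ge1$ for every $p_1>p_0$. Let $p_1\downarrow p_0$ in \eqref{eq:twopoint}.

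(ii) Let $(\xi_t)$ be i.i.d.\ Bernoulli$(p)$, and let $s_t=(\xi_t,\xi_{t+1})$. This chain is stationary, and $s_{t+2}$ is independent of $s_t$. Give the state $(i,j)$ the cost $(i+\gamma(1-j))/2\in[0,1]$. The discounted sum telescopes to $D=(\xi_0+\gamma H)/2$, so the VaR jumps by $1/2$ at $p=1-\alpha$. Any $N$ observations can be simulated from $2N$ independent Bernoulli$(p)$ variables. Hence \eqref{eq:twopoint} holds for this class with an extra factor $1/2$, and we conclude as in (i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mass}}\label{sec:pf-mass}
We use the following theorem, conjectured by van der Waerden.

\begin{lemma}[Egorychev \cite{egorychev}, Falikman \cite{falikman}]\label{lem:vdw}
Every doubly stochastic $M\times M$ matrix $Q$ satisfies
\[
\operatorname{per}Q:=\sum_{\psi}\prod_tQ_{t,\psi(t)}\ge\frac{M!}{M^M}\ge e^{-M},
\]
where the sum is over all permutations $\psi$.
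\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:mass}]
We find a set of common costs that can act as the digit $0$ and a set of possibly rare costs that can act as the digit $1$. We then use these digits to steer $D$ to $x$.

We may assume that $\bP(|D-x|<\epsilon)<\tau/2$, so that
\begin{equation}\label{eq:sides}
\bP(D-x\ge\epsilon)\ge\tau/2,\qquad\bP(D-x\le-\epsilon)\ge\tau/2.
\end{equation}
Put $Z_t=X_t-x/H$. Since $x\in[0,H]$, we have $|Z_t|\le1$, and $D-x=\sum_t\gamma^tZ_t$. From now on, $\mu$ denotes the reference law shifted by $-x/H$. The conditional law of $Z_t$ given $Z_0,\dots,Z_{t-1}$ lies between $\Lambda^{-1}\mu$ and $\Lambda\mu$. Both \eqref{eq:sides} and the desired conclusion are symmetric in the sign of $\sum_t\gamma^tZ_t$. We are therefore free to \emph{reflect}, that is, to negate every $Z_t$ and replace $\mu$ by its mirror image.

If $\gamma>1/2$, fix $\sigma>0$ and take $K,\theta$ from Lemma~\ref{lem:robust}. If $\gamma=1/2$, put $K=1$. Let $n$ be the least multiple of $K$ with
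\begin{equation}\label{eq:n}
4H\gamma^n\le\epsilon.
\end{equation}
Then $n=L+O(1)$. Put $c=\tau/(8\Lambda)$.

\medskip\noindent\textbf{1. Common and rare costs on opposite sides of the target.}

\smallskip\noindent\textbf{Claim}: After a reflection if necessary, there is $b\in[\epsilon/(2H),1]$ with
\begin{equation}\label{eq:claim}
\mu([-Hb,0])\ge c,\qquad\mu([b,1])\ge c/n.
\end{equation}

To see this, first reflect if needed so that $\mu([-1,0])\ge1/2$. Let $b$ be the $(1-c/n)$-quantile of $\mu$, so that $\mu((b,1])\le c/n\le\mu([b,1])$. By \eqref{eq:sides} and a union bound, the event
\[
\Big\{\sum_{t\ge0}\gamma^tZ_t\ge\epsilon\Big\}\cap\{Z_t\le b\text{ for all }t<n\}
\]
has probability at least $\tau/2-\Lambda c\ge\tau/4$. On this event, \eqref{eq:n} gives $\sum_{t<n}\gamma^tZ_t\ge\epsilon/2$. This forces $b\ge\epsilon/(2H)$ and $Z_0\in[-Hb,b]$. Therefore $\mu([-Hb,b])\ge\tau/(4\Lambda)=2c$.

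If $\mu([-Hb,0])\ge c$, the claim holds. Otherwise, $\mu((0,b])\ge c$ and $\mu([-1,-Hb))\ge1/2-c\ge c$. One more reflection then gives \eqref{eq:claim} with the same $b$, because $H\ge1$.

\smallskip
Steps 2--4 treat $\gamma>1/2$, and Step 5 treats $\gamma=1/2$.

\medskip\noindent\textbf{2. Choosing the digits.}
Cover $[-Hb,0]$ by $\lceil2H/\theta\rceil$ intervals of the form $[-a-\theta b/2,-a]$ with $0\le a\le Hb$. One of them, which we call $I_0$, has
\[
\mu(I_0)\ge c_0:=c/\lceil2H/\theta\rceil.
\]
Fix the corresponding $a$. Since $I_0$ has positive mass, $a\le1$.

Each $z\in[b,1]$ has a unique representation
\[
z+a=(a+b)\,\gamma^{-j(z)}\phi(z),\qquad j(z)\in\{0,1,2,\dots\},\quad\phi(z)\in[1,1/\gamma)\subset[1,2).
\]
Since $\gamma^{-j(z)}\le2/b\le4H/\epsilon\le\gamma^{-n}$, we have $j(z)\le n$. By the pigeonhole principle, there is $\phi_0\ge1$ for which the set $I_1=\{z\in[b,1]:\phi_0\le\phi(z)\le\phi_0+\theta/2\}$ has
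\[
\mu(I_1)\ge c_0/n.
\]
We do not fix the magnitude $j(z)$, since doing so could lose another factor of $n$ and double the exponent.

Put $u=(a+b)\phi_0$, so that $a+b\le u\le2$. For $z\in I_1$ and $z'\in I_0$, the difference $z-z'$ lies between $z+a$ and $z+a+\theta b/2$. As $b\le u\gamma^{-j(z)}$, it follows that
\begin{equation}\label{eq:diff}
u\gamma^{-j(z)}\le z-z'\le(1+\theta)\,u\gamma^{-j(z)}.
\end{equation}

\medskip\noindent\textbf{3. Assembling a geometric sequence.}
On an auxiliary probability space, take independent variables $U_t\sim\mu(\cdot\,|I_0)$ and $V_t\sim\mu(\cdot\,|I_1)$ for $0\le t<2n$. By \eqref{eq:diff}, replacing $U_t$ by $V_t$ at time $t$ raises a discounted sum by about $u\gamma^{t-j(V_t)}$. Let $E$ be the event that
\[
t\longmapsto t-j(V_t)\pmod{2n}
\]
is a permutation of $\mathbb Z/2n\mathbb Z$. The matrix $Q_{t,i}=\bP\big(t-j(V_t)\equiv i\bmod2n\big)$ is stochastic and circulant, hence doubly stochastic. By independence and Lemma~\ref{lem:vdw},
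\begin{equation}\label{eq:perm}
\bP(E)=\operatorname{per}Q\ge e^{-2n}.
\end{equation}

The integers $t-j(V_t)$ lie in $[-n,2n-1]$. In this range, each residue $0,\dots,n-1$ has exactly one representative. So on $E$ there are distinct times $t_1,\dots,t_n$ with $t_\ell-j(V_{t_\ell})=\ell-1$. By \eqref{eq:diff},
\[
w_\ell:=\frac{\gamma^{t_\ell+1}(V_{t_\ell}-U_{t_\ell})}u\in[\gamma^\ell,(1+\theta)\gamma^\ell]\qquad\text{for all }\ell\in[n].
\]

\medskip\noindent\textbf{4. Steering to the target.}
For $S\subseteq\{0,\dots,2n-1\}$, let $Z^S_t=V_t$ if $t\in S$, and $Z_t^S=U_t$ otherwise. Define
\[
\Gamma=\Big\{z\in\mathbb R^{2n}:\Big|\sum_{t<2n}\gamma^tz_t\Big|\le\epsilon/2\Big\},\qquad R=-\sum_{t<2n}\gamma^tU_t.
\]
Using $\theta<1$, $u\ge a+b$, $a\le Hb$ and $H\ge2$, we obtain
\[
0\le\frac Ru\le H\,\frac{a+b/2}{a+b}\le H-\frac H{2(H+1)}\le H-\frac13.
\]
Thus $r=\gamma R/u$ lies in $[0,h]$, by \eqref{eq:h}. On $E$, apply Lemma~\ref{lem:robust} to $r$ and $(w_\ell)$ to obtain $S_0\subseteq[n]$, and put $S=\{t_\ell:\ell\in S_0\}$. Then $|S|\le(\kappa+\sigma)n$ and
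\[
\Big|\sum_{t<2n}\gamma^tZ^S_t\Big|=\frac u\gamma\Big(r-\sum_{\ell\in S_0}w_\ell\Big)\le\frac{2h}\gamma\,\gamma^n\le2H\gamma^n\le\frac\epsilon2.
\]
We have shown that
\[
E\subseteq\bigcup_{|S|\le(\kappa+\sigma)n}\{Z^S\in\Gamma\}.
\]
The sets $I_0$ and $I_1$ are disjoint. Splitting $(I_0\cup I_1)^{2n}$ according to the set $S$ of coordinates in $I_1$ gives
\[
\mu^{\otimes2n}(\Gamma)\ge\sum_S\mu(I_0)^{2n-|S|}\mu(I_1)^{|S|}\,\bP(Z^S\in\Gamma)\ge c_0^{2n}\,n^{-(\kappa+\sigma)n}\,\bP(E).
\]
The law of $(Z_0,\dots,Z_{2n-1})$ is at least $\Lambda^{-2n}\mu^{\otimes2n}$. The terms with $t\ge2n$ change the discounted sum by at most $H\gamma^{2n}\le\epsilon/4$. Hence, by \eqref{eq:perm},
\[
\bP(|D-x|<\epsilon)\ge\Big(\frac{c_0}{e\Lambda}\Big)^{2n}n^{-(\kappa+\sigma)n}=\exp\big(-(\kappa+\sigma)L\ln L-O(L)\big).
\]
The implied constant depends only on $\gamma,\Lambda,\tau$ and $\sigma$. Since $\sigma>0$ is arbitrary, the theorem follows for $\gamma>1/2$.

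\medskip\noindent\textbf{5. The case $\gamma=1/2$.}
Now $H=2$. By \eqref{eq:claim}, some closed interval $I_0\subset[-2b,0]$ of length $b/2$ has $\mu(I_0)\ge c/4$. Cover $[b,1]$ by $O(L)$ intervals $[(3/2)^ib,(3/2)^{i+1}b]$ with $i\ge0$, and let $I_1$ be one of largest mass. Then $\mu(I_1)=\Omega(L^{-2})$. If the costs take at most $d$ values, then $\mu(I_1)\ge c/(dn)=\Omega(L^{-1})$.

Let $a_i\in I_i\cap[-1,1]$ be a median of $\mu(\cdot\,|I_i)$, and put $u=a_1-a_0$. Then $a_0\le0<a_1$, and both $I_0$ and $I_1$ have length at most $u/2$. Define $Y_0=0$ and $Y_{t+1}=2Y_t-Z_t$.

Suppose that $Y_t\in[a_0,a_1]$. We have $Y_{t+1}\in[a_0,a_1]$ exactly when $Z_t\in[2Y_t-a_1,2Y_t-a_0]$. This interval has length $u$. It contains $a_0$ if $Y_t\le(a_0+a_1)/2$, and it contains $a_1$ otherwise. So for some $i$ it contains $[a_i-u/2,a_i]$ or $[a_i,a_i+u/2]$, and its $\mu$-mass is at least $\mu(I_i)/2$. By induction,
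\[
\bP(Y_n\in[a_0,a_1])\ge\Big(\frac{\min\{\mu(I_0),\mu(I_1)\}}{2\Lambda}\Big)^n.
\]
On this event, $|\sum_{t<n}2^{-t}Z_t|=2^{1-n}|Y_n|\le2^{1-n}$, and so $|D-x|\le2^{2-n}<\epsilon$ by \eqref{eq:n}. The displayed probability is at least $\exp(-2L\ln L-O(L))$ in general. It is at least $\exp(-L\ln L-O(L))$ when the costs take at most $d$ values.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:main}}\label{sec:pf-upper}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $v=v_\alpha$, so that $\bP(D<v)\le\alpha\le\bP(D\le v)$. Put $\tau=\min\{\alpha,1-\alpha\}/2$. Let $\eta$ be the smaller of $\tau$ and the bound of Theorem~\ref{thm:mass} at accuracy $\epsilon/4$. This change of accuracy alters $L$ by $O(1)$, so $\eta$ has the stated form. We claim that
\begin{equation}\label{eq:margin}
\bP(D\le v+\epsilon/2)\ge\alpha+\eta,\qquad\bP(D\le v-\epsilon/2)\le\alpha-\eta.
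\end{equation}

For the first inequality, let $x=v+\epsilon/4$. If $\bP(D\ge x)<\tau$, then $\bP(D\le x)\ge1-\tau\ge\alpha+\eta$. Otherwise Theorem~\ref{thm:mass} applies at $x$ and gives $\bP(v<D<v+\epsilon/2)\ge\eta$.

For the second, let $x=v-\epsilon/4$. If $\bP(D\le x)<\tau$, we are done because $\tau\le\alpha-\eta$. Otherwise Theorem~\ref{thm:mass} gives $\bP(v-\epsilon/2<D<v)\ge\eta$.

Since $D-\epsilon/2\le D_T\le D$, \eqref{eq:margin} implies that $\bP(D_T\le v+\epsilon)\ge\alpha+\eta$ and $\bP(D_T\le v-\epsilon)\le\alpha-\eta$. If $|\hat v-v|>\epsilon$, then the empirical distribution function is below $\alpha$ at $v+\epsilon$, or at least $\alpha$ at $v-\epsilon$. By Hoeffding's inequality, each of these events has probability at most $e^{-2m\eta^2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Theorem~\ref{thm:upper} gives $N(\sC;\epsilon,\delta)\le T\lceil\ln(2/\delta)/(2\eta^2)\rceil$ with $T=O(L)$. For $\gamma=1/2$ we use its last sentence with $d=2$. Together with Theorem~\ref{thm:lower} and \eqref{eq:convert}, this proves the first formula.

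For the second, fix $\sigma\in(0,1)$ and define $\epsilon_\pm$ by
\[
\ln(1/\epsilon_\pm)=\frac{(1\pm\sigma)\ln N}{c_\gamma\ln\ln N}.
\]
The first formula gives $N(\sC;\epsilon_+,1/8)=N^{1+\sigma+o(1)}$ and $N(\sC;\epsilon_-,\epsilon_-)=N^{1-\sigma+o(1)}$. For large $N$, every algorithm therefore has worst-case expected error at least $\epsilon_+/8$. Some algorithm, with its output clipped to $[0,H]$, has expected error at most $(1+H)\epsilon_-$. Let $\sigma\downarrow0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:constant}}\label{sec:pf-constant}
\begin{proof}
The intervals $[\pi(S),\pi(S)+\gamma^k)$ with $S\subseteq[k]$ and $|S|\le W_k$ cover $[0,1)$. Hence $\gamma^{-k}\le\sum_{i\le W_k}\binom ki\le(ek/W_k)^{W_k}$. Letting $k\to\infty$ shows that $\kappa>0$ and
\begin{equation}\label{eq:count}
\kappa\ln(e/\kappa)\ge\ln(1/\gamma).
\end{equation}

(i) For $x=1-2^{-k}$, only $S=[k]$ satisfies \eqref{eq:approx}.

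(ii) The greedy orbit of $x\in[0,1)$ stays below $1=\gamma+\dots+\gamma^r$, so it never produces $r$ consecutive ones. Thus $W_{qr}\le q(r-1)$ for every $q\ge1$.

For the converse, let $k=qr$. There are finitely many $S\subseteq[k]$, so for $x$ close enough to $1$, \eqref{eq:approx} forces $1-\gamma^k\le\pi(S)<1$. Take a smallest $S$ with this property, and view it as a binary word. It does not begin with $1^r$, because $\pi(S)<1$. It does not contain $01^r$, because that subword could be replaced by $10^r$ without changing $\pi(S)$. So each of its $q$ consecutive blocks of length $r$ contains a zero. Read as a subset of $[r]$, such a block has value at most $1-\gamma^r$, with equality only for $1^{r-1}0$. Therefore
\[
\pi(S)\le(1-\gamma^r)\sum_{i<q}\gamma^{ir}=1-\gamma^k.
\]
Equality must hold, and so $|S|=q(r-1)$.

(iii) Put $\lambda=\ln(1/\gamma)$, so that $\lambda\sim1/H$ as $\gamma\to1$. Just after a greedy digit $1$, the orbit of a point of $[0,1)$ is below $1/\gamma-1=1/(\gamma H)$. If the next digit $1$ comes $i$ steps later, then $\gamma^i<1/(\gamma H)$, that is, $i>\ln(\gamma H)/\lambda$. Hence $\kappa\le\lambda/\ln(\gamma H)$ for $\gamma>1/2$. Since $s\mapsto s\ln(e/s)$ is increasing on $(0,1]$, \eqref{eq:count} gives $\kappa\ge(1-o(1))\lambda/\ln(1/\lambda)$ as $\gamma\to1$. Both bounds are asymptotic to $\lambda/\ln H$.
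\end{proof}

\section{Conclusions}\label{sec:conc}
On the two-state chain of \cite{tpb} with bounded costs and $\gamma\ge1/2$, the $\Omega(\epsilon^{-2})$ lower bound for VaR can be raised to $(1/\epsilon)^{(c_\gamma+o(1))\ln\ln(1/\epsilon)}$, and no further. For $\gamma>1/2$, the truncated empirical quantile attains this rate on all MCPs with comparable one-step cost laws. We have not determined the leading constant for general cost laws at $\gamma=1/2$, where our bounds give $2/\ln2$ and $4/\ln2$. It also remains open whether the second-order term in Theorem~\ref{thm:lower} is sharp for every $\gamma$.

\end{document}
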